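# Beyond the Root-N Rate for Separable Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the separable expansion of the empirical covariance estimates a sum of $R$ separable terms at the rate $N^{-1/2}$. We determine how far this rate can be improved when $R\ge2$, the surfaces are Gaussian and fully observed without noise, and the covariance lies between two multiples of an unknown injective separable covariance. The answer depends on the $R$-th score of the whitened covariance at resolution $K$. Over the class in which this score is at least a small multiple of $K^\gamma$, the minimax Hilbert–Schmidt risk has order $N^{-1/2}$ for $\gamma\le1/2$ and $N^{-1/(4(1-\gamma))}$ for $1/2<\gamma<1$. Over the class in which it is at least $\delta_j2^j$ at each resolution $2^j$, with small positive $\delta_j$, two surfaces determine the covariance exactly if $\sum_j\delta_j^2=\infty$, and no finite number does otherwise. The truncation estimator never improves on $N^{-1/2}$.

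## 1 Introduction

We study the estimation of a covariance $C$ on a two-dimensional domain from independent surfaces $X_1,\dots,X_N$. Masak, Sarkar and Panaretos [12] proposed to write $C$ as a series of separable terms,
$$C=\sum_{r\ge1}\sigma_r\,A_r\,\tilde\otimes\,B_r,$$
and to estimate it by the leading terms in the corresponding series for the empirical covariance. When only $R$ scores $\sigma_r$ are non-zero, and these are distinct, their Theorem 1 gives an error of order $N^{-1/2}$. The unstructured empirical covariance has the same rate. This leaves open whether a finite degree-of-separability can improve the rate at all.

The bounds of Tsiligkaridis and Hero [18] for sums of Kronecker products, and the dimension-free bounds of Puchkin and Rakhuba [16], reduce the factor in front of $N^{-1/2}$ but keep the exponent. For a single Kronecker product in finite dimensions, it is known that whitening helps. Partial tracing is inefficient when the factors are badly conditioned [13], whereas maximum likelihood obeys bounds free of condition numbers [5, 9]. These analyses use a group that acts transitively on the model, which is no longer available when $R\ge2$.

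Whitening by a separable covariance also underlies the core covariance of [10] and the separability test of [11]. Moreover, it is classical that a single Gaussian field observed at infinite resolution can determine some covariance parameters exactly [17]. In our problem, however, all $2R$ factors are unknown infinite-dimensional operators.

We consider noiseless, fully observed Gaussian surfaces whose covariance has degree-of-separability $R\ge2$ and is comparable to an unknown injective separable covariance. We whiten by the latter, keep $K$ coordinates in each direction, and call the scores of the result *relative scores*. They are at most of order $K$. Our contributions are the following.

1. We find the minimax rate over the class in which the $R$-th relative score is at least $\lambda K^\gamma$, for small $\lambda>0$. The rate of [12] is optimal for $\gamma\le1/2$. For $1/2<\gamma<1$ the optimal rate is $N^{-1/(4(1-\gamma))}$, so every power of $N$ faster than $N^{-1/2}$ occurs (Theorem 1). To our knowledge, no such rate was known for $R\ge2$.

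2. We locate the boundary at which the error vanishes. Over the class in which the $R$-th relative score is at least $\delta_j2^j$ at resolution $2^j$, two surfaces give exact recovery if $\sum_j\delta_j^2=\infty$. Otherwise no finite sample does (Theorem 2).

3. We show that for $\gamma>1/2$ any two laws in the class are mutually singular (Proposition 2). Two-point comparisons therefore give no lower bound there. Ours come from hiding the fine-scale parts of one separable term behind random rotations.

4. We show that the truncation estimator stays at $N^{-1/2}$ for every non-zero Gaussian covariance, however its truncation level is chosen (Proposition 3).

We borrow three techniques: the skeleton decomposition of a low-rank matrix [7], a moment comparison for Gaussian tensor sums [8, 15], and the second moment method for hidden low-rank signals (see [1]).

## 2 Mathematical Background

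Fix orthonormal bases of two infinite-dimensional separable Hilbert spaces. A surface is then an infinite matrix $X$ with square-summable entries, and its covariance is the array $C[i,j,k,l]=\mathbb E\,X[i,j]X[k,l]$. Throughout, $X_1,\dots,X_N$ are independent, centred and Gaussian. An unknown mean can be removed by orthonormal contrasts at the cost of one surface.

A superscript $K$ restricts all indices to $\{1,\dots,K\}$, and finite arrays are padded with zeros when needed. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. The separable product is $(A\tilde\otimes B)[i,j,k,l]=A[i,k]B[j,l]$, so that $(A\tilde\otimes B)X=AXB^\top$.

The *partial inner products* of [12] are the bilinear maps with
$$T_1(A\tilde\otimes B,E)=\langle A,E\rangle B,\qquad T_2(A\tilde\otimes B,F)=\langle B,F\rangle A .$$
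If $W$ is the covariance of a centred array $Z$, then $T_1(W,E)=\mathbb E\,Z^\top EZ$ and $T_2(W,F)=\mathbb E\,ZFZ^\top$. The *scores* $\sigma_1(W)\ge\sigma_2(W)\ge\dots$ of a Hilbert–Schmidt array $W$ are the singular values of $T_2(W,\cdot)$. The singular vectors are its left and right *factors*, and the rank is its *degree-of-separability*.

If $Z$ is centred Gaussian with covariance $W\le\kappa I$, then for finitely supported $M,E,F$,
$$\operatorname{Var}\langle Z\otimes Z,M\rangle\le2\kappa^2\|M\|_2^2,\qquad \|T_1(W,E)\|_\infty\le\kappa\|E\|_1,\qquad \|T_2(W,F)\|_\infty\le\kappa\|F\|_1. \tag{2.1}$$
We use standard facts about Gaussian measures from [2]. Constants implied by $\lesssim$ and $\asymp$ depend only on the parameters $R,\kappa,\lambda,\gamma$ introduced below.

## 3 Methodology

### 3.1 Relative Scores

**Definition 1.** A pair $(A,B)$ of injective covariance operators is a *$\kappa$-reference* for $C$ if
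$$A\tilde\otimes B\le C\le\kappa\,A\tilde\otimes B .$$
Let $A=L_1L_1^\top$ and $B=L_2L_2^\top$ be the Cholesky factorisations, with $L_1,L_2$ lower triangular. The *whitened surface* is $Z=L_1^{-1}XL_2^{-\top}$, and $W$ denotes its covariance. The *relative scores* at resolution $K$ are the numbers $\sigma_r(W^K)$.

By triangularity, $Z^K$ is a function of $X^K$. We have $I\le W\le\kappa I$, and hence $\sigma_r(W^K)\le\kappa K$. If $C$ has degree-of-separability $R$, then
$$W=\sum_{r=1}^RP_r\tilde\otimes Q_r \tag{3.1}$$
with linearly independent infinite matrices $P_r$ and linearly independent $Q_r$.

**Lemma 1.** *Let $C$ have degree-of-separability $R$ and a $\kappa$-reference.*

*(a) The $P_r$ and $Q_r$ are bounded operators.*

*(b) If $W'$ arises from another reference, with any constant, then $\sigma_R(W'^K)\ge\sigma_R(W^K)/\kappa$.*

*(c) If $\sigma_R(W^K)/\sqrt K$ is unbounded, then no non-zero linear combination of the $P_r$, or of the $Q_r$, is Hilbert–Schmidt.*

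Thus the order of growth of $\sigma_R(W^K)$ does not depend on the reference, although it may depend on the bases. For $R=1$ it is always $K$. For $R\ge2$ it measures how well the $R$ terms remain distinguishable at fine scales. A related condition, on normalised Gram matrices of the factors, appears in the spectral analysis of [3].

Fix integers $R\ge2$ and $\kappa\ge3$, and put $j_0=\lceil\log_2(8R)\rceil$ and $\lambda_0=1/(128R^2)$. A *profile* is a sequence $\delta=(\delta_j)_{j\ge j_0}$ in $(0,\lambda_0]$.

**Definition 2.** The class $\mathcal C(\delta)$ consists of the covariances with trace at most one and degree-of-separability $R$ that have a $\kappa$-reference for which
$$\sigma_R(W^{2^j})\ge\delta_j2^j\qquad\text{for all }j\ge j_0. \tag{3.2}$$
The larger class $\mathcal C^\infty(\delta)$ requires (3.2) only for all sufficiently large $j$, with a threshold that may depend on $C$. For $\gamma\in[0,1]$ and $\lambda\in(0,\lambda_0]$, we write $\mathcal C_\gamma$ for $\mathcal C(\delta)$ with $\delta_j=\lambda2^{-j(1-\gamma)}$.

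### 3.2 Finding a Reference

The reference is unknown, but one can be extracted from two surfaces. This step needs no bound on the degree-of-separability.

**Proposition 1.** *There is a measurable function $(\widehat A,\widehat B)$ of $(X_1,X_2)$ with the following property. If $C$ has a $\kappa$-reference, then $(\widehat A,\widehat B)$ is almost surely equal to a non-random pair, and $(t\widehat A,\widehat B)$ is a $\kappa^9$-reference for some $t>0$.*

Since the pair is non-random, $X_1$ and $X_2$ can be used again. The two procedures below give the same output whether they whiten by $(\widehat A,\widehat B)$ or by $(t\widehat A,\widehat B)$, so $t$ need not be known.

### 3.3 Estimation

An array of degree $R$ is determined by $2R$ of its partial inner products. The following identity is the skeleton decomposition [7] in our notation.

**Lemma 2.** *Let $W$ be as in (3.1), and let $E_1,\dots,E_R,F_1,\dots,F_R$ be finitely supported. If the matrix $\Gamma[r,s]=\langle W,E_r\tilde\otimes F_s\rangle$ is invertible, then*
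$$W=\sum_{r,s=1}^R\Gamma^{-1}[s,r]\;T_2(W,F_s)\,\tilde\otimes\,T_1(W,E_r).$$

The identity has no approximation error, so the weights $E_r,F_s$ can be chosen to reduce variance. We take them from the separable expansion of the whitened data.

**Algorithm 1.** The input is a resolution $K$ and surfaces $X_1,\dots,X_{2n}$, whitened to $Z_1,\dots,Z_{2n}$.

1. Let $E_r,F_r$, $r\le R$, be the leading left and right factors of $n^{-1}\sum_{i\le n}Z_i^K\otimes Z_i^K$.
2. With sums over $n<i\le2n$, compute
$$\widehat U_s=\frac1n\sum_iL_1Z_iF_sZ_i^\top L_1^\top,\quad \widehat V_r=\frac1n\sum_iL_2Z_i^\top E_rZ_iL_2^\top,\quad \widehat\Gamma[r,s]=\frac1n\sum_i\langle E_r,Z_iF_sZ_i^\top\rangle .$$
3. Output the projection of $\sum_{r,s}\widehat\Gamma^{-1}[s,r]\,\widehat U_s\tilde\otimes\widehat V_r$ onto the Hilbert–Schmidt unit ball, or zero if $\widehat\Gamma$ is singular.

### 3.4 Exact Recovery

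With only two surfaces, step 1 above is not available, and we accumulate evidence over resolutions instead. Suppose that $\sum_j\delta_j^2=\infty$, and choose $J_n$ such that $s_n=\sum_{j_0\le j\le J_n}\delta_j^2\ge4^n$.

**Algorithm 2.** The input is two whitened surfaces $Z_1,Z_2$.

1. For finitely supported $E$, put
$$\xi_j(E)=2^{-j}\big\langle(Z_1^\top EZ_1)^{2^j},(Z_2^\top EZ_2)^{2^j}\big\rangle,\qquad \widehat q_n(E)=s_n^{-1}\sum_{j_0\le j\le J_n}\delta_j\xi_j(E).$$
Let $\mathcal E=\{E:\sum_n|\widehat q_n(E)|<\infty\}$. Define $\mathcal F$ in the same way from $Z_1^\top,Z_2^\top$.
2. Given finitely supported $E,F$, let $E_n,F_n$ be their projections onto $\mathcal E\cap\mathbb R^{p\times p}$ and $\mathcal F\cap\mathbb R^{p\times p}$. Here $p$ is the least integer for which $\|E-E_n\|_2\le2^{-n}$ and $\|F-F_n\|_2\le2^{-n}$.
3. Estimate $\langle W,E\tilde\otimes F\rangle$ by $\lim_n\langle Z_1\otimes Z_1,\;E\tilde\otimes F-E_n\tilde\otimes F_n\rangle$, and undo the whitening.

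We will show that $\mathcal E$ and $\mathcal F$ are dense linear spaces on which $\langle W,\cdot\,\tilde\otimes\,\cdot\rangle$ vanishes. The subtraction in step 3 then keeps the mean and removes the variance.

## 4 Asymptotic Theory

### 4.1 Minimax Rates

For a class $\mathcal C$, let
$$\mathcal R_N(\mathcal C)=\inf_{\widehat C}\sup_{C\in\mathcal C}\mathbb E\|\widehat C-C\|_2,$$
where $\widehat C$ ranges over all estimators based on $N$ surfaces.

**Theorem 1.** *Let $R\ge2$, $\kappa\ge3$ and $0<\lambda\le\lambda_0$. For centred Gaussian surfaces observed fully and without noise, and for all $N\ge1$,*
$$\mathcal R_N(\mathcal C_\gamma)\asymp\begin{cases}N^{-1/2},&0\le\gamma\le1/2,\\[2pt] N^{-1/(4(1-\gamma))},&1/2<\gamma<1.\end{cases}$$
*The first rate is attained by the empirical covariance. The second is attained by Algorithm 1 with a suitable $K\asymp N^{1/(2(1-\gamma))}$. The lower bounds hold even if a reference is known.*

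The exponent can be read as follows. At resolution $K$, the sampling noise in the whitened covariance has leading score $O(K/\sqrt N)$. All $R$ terms stand out from this noise while $K^\gamma\gtrsim K/\sqrt N$. Using their factors as weights gives an error of order $K^{1/2-\gamma}/\sqrt N$, which decreases with $K$ exactly when $\gamma>1/2$. The lower bound shows that, in the worst case, finer resolutions do not improve the rate.

**Proposition 2.** *If $\gamma>1/2$, distinct elements of $\mathcal C_\gamma$ have mutually singular Gaussian laws.*

For $1/2<\gamma<1$, one surface therefore decides without error between any two members of the class, and yet the minimax risk decays only polynomially.

**Proposition 3.** *Let $\widehat C_{\widehat R,N}$ be the truncation estimator of [12], with any data-dependent level $\widehat R\ge1$. For Gaussian surfaces with any covariance $C\ne0$,*
$$\liminf_{N\to\infty}\sqrt N\,\mathbb E\|\widehat C_{\widehat R,N}-C\|_2>0 .$$

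### 4.2 The Boundary of Exact Recovery

**Theorem 2.** *Let $R\ge2$ and $\kappa\ge3$, let $\delta$ be a profile, and let the surfaces be centred, Gaussian and observed fully and without noise.*

*(a) If $\sum_j\delta_j^2=\infty$, then Proposition 1 and Algorithm 2, applied to two surfaces, return $C$ almost surely for every $C\in\mathcal C^\infty(\delta)$.*

*(b) If $\sum_j\delta_j^2<\infty$, then $\mathcal R_N(\mathcal C(\delta))>0$ for every $N$, and $\mathcal R_N(\mathcal C^\infty(\delta))\asymp N^{-1/2}$. Both statements hold even if a reference is known.*

In particular, $\mathcal R_2(\mathcal C_1)=0$, however large $R$ and $\kappa$ are and however small $\lambda$ is. For $\delta_j=\lambda j^{-s}$ with $s\ge0$, exact recovery is possible if and only if $s\le1/2$. Over the classes $\mathcal C^\infty(\delta)$ there is no intermediate behaviour: the risk is either zero from $N=2$ onwards or of the order found in [12].

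**Remark 1.** These results describe the information in the data. Proposition 1 and Algorithm 2 involve infinite limits, and the estimators are tuned to the class. We make no claim about noisy or non-Gaussian surfaces, for which [12] has guarantees. We also do not determine the exact order of $\mathcal R_N(\mathcal C(\delta))$ for logarithmic profiles with $s>1/2$.

## 5 Examples

In both examples the covariance is rescaled to have trace one.

**Example 1 (two terms of different smoothness).** Let $C\propto A\tilde\otimes A+A'\tilde\otimes A'$, where $A=\operatorname{diag}(i^{-2})$, $A'=\operatorname{diag}(i^{-2-\nu})$ and $0<\nu<1/2$. Then $W=I\tilde\otimes I+P\tilde\otimes P$ with $P=\operatorname{diag}(i^{-\nu})$. The second relative score is the smaller eigenvalue of the Gram matrix of $I^K$ and $P^K$, which has order $K^{1-2\nu}$. Hence $C\in\mathcal C_{1-2\nu}$ for small $\lambda$. For $\nu<1/4$, Algorithm 1 has error $O(N^{-1/(8\nu)})$ without using the diagonal form.

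**Example 2 (a heteroscedastic Brownian sheet).** Let $X(t,s)=\int_0^t\int_0^s\sqrt{w}\,d\mathbb B$ on $[0,1]^2$, where $\mathbb B$ is a Brownian sheet and $1\le w\le\kappa$. Suppose that $w(u,v)=\sum_{r\le R}f_r(u)g_r(v)$, with the $f_r$ and the $g_r$ bounded and linearly independent.

Use the eigenbasis of Brownian motion, and its covariance as the reference in both directions. Then $P_r[i,l]=\hat f_r(i-l)+\hat f_r(i+l-1)$, where $\hat f(n)=\int_0^1f(u)\cos(n\pi u)\,du$. Parseval's identity gives $K^{-1}\langle P_r^K,P_s^K\rangle\to\int f_rf_s$, and likewise for the $Q_r$. So $\sigma_R(W^K)/K$ tends to the $R$-th singular value of $w$, which is positive. Theorem 2(a) applies with a constant profile, again without using the form of $X$.

## 6 Appendices

Appendix A proves the results of Section 3. Appendices B and C prove the upper and lower bounds in the two theorems. Appendix D proves Propositions 2 and 3.

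### A Proofs of the Results in Section 3

**Proof of Lemma 1.** (a) By linear independence, there are finitely supported $E_r$ with $\langle P_s,E_r\rangle=\mathbf 1\{r=s\}$. Then $Q_r=T_1(W,E_r)$ is bounded by (2.1). The same argument applies to $P_r$.

(b) We have $W'^K=(U\tilde\otimes V)W^K(U\tilde\otimes V)^\top$ for invertible matrices $U,V$. From $I\le W'^K$ and $W^K\le\kappa I$ we get $s_{\min}(U)^2s_{\min}(V)^2\ge1/\kappa$, where $s_{\min}$ is the least singular value. The factors are transformed by $P\mapsto UPU^\top$ and $Q\mapsto VQV^\top$. These maps have least singular values $s_{\min}(U)^2$ and $s_{\min}(V)^2$, which proves the claim.

(c) If a non-zero combination $P$ of the $P_r$ is Hilbert–Schmidt, rewrite (3.1) as $P\tilde\otimes Q$ plus $R-1$ separable terms, with $Q$ in the span of the $Q_r$. Then $\sigma_R(W^K)\le\|P\|_2\|Q\|_\infty\sqrt K$. The argument for the $Q_r$ is symmetric. ∎

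**Proof of Lemma 2.** Let $\mathbf P[r,t]=\langle E_r,P_t\rangle$ and $\mathbf Q[s,t]=\langle F_s,Q_t\rangle$, so that $\Gamma=\mathbf P\mathbf Q^\top$. The coefficient of $P_t\tilde\otimes Q_{t'}$ on the right-hand side is $(\mathbf Q^\top\Gamma^{-1}\mathbf P)[t,t']=\mathbf 1\{t=t'\}$. ∎

For Proposition 1 we need to know that the null vector of a correlated Gaussian matrix is spread out.

**Lemma A.1.** *Let $Z$ be a centred Gaussian $k\times(k+1)$ matrix with covariance between $I$ and $\kappa I$, and let $w$ be a unit vector in its kernel. Then $\mathbb E|\langle x,w\rangle|\lesssim k^{-1/24}\|x\|$ for every fixed $x$.*

**Proof.** The hypothesis is invariant under rotation of the columns, so we may take $x=e_1$. Write $Z=(z,M)$ with $M$ square. Then $|w[1]|\le1/\|M^{-1}z\|$.

Given $M$, the vector $z$ is Gaussian with covariance at least $I$. For a standard Gaussian vector $g$, we have $\mathbb E[e^{-s\|M^{-1}g\|^2}\mid M]\le(1+2s\|M^{-1}\|_2^2)^{-1/2}$. Anderson's inequality and the choice $s=1/(2\varepsilon^2\|M^{-1}\|_2^2)$ give
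$$\mathbb P\big(\|M^{-1}z\|\le\varepsilon\|M^{-1}\|_2\big)\le\sqrt e\,\varepsilon .$$
Taking $\varepsilon=k^{-1/24}$, it suffices to show that $\|M^{-1}\|_2^2\gtrsim k^{1/6}$ with probability $1-O(1/k)$.

Put $\eta=k^{1/3}$ and
$$H=(MM^\top+\eta^2I)^{-1},\qquad H'=(M^\top M+\eta^2I)^{-1},\qquad F=HM .$$
Then $\operatorname{tr}H=\operatorname{tr}H'\le\|M^{-1}\|_2^2$ and $\langle M,F\rangle=k-\eta^2\operatorname{tr}H$. The derivative of $F$ in the direction $D$ is $\eta^2HDH'-FD^\top F$. Hence $F$ is a $2\eta^{-2}$-Lipschitz function of $M$. It is also odd, so $\mathbb EF=0$, and the Gaussian Poincaré inequality gives $\operatorname{Cov}(F)\le4\kappa\eta^{-4}I$.

With $\widetilde M$ an independent copy of $M$, Gaussian integration by parts yields
$$k-\eta^2\,\mathbb E\operatorname{tr}H=\eta^2\,\mathbb E\langle\widetilde M,H\widetilde MH'\rangle-\sum_{i,j,m,l}\operatorname{Cov}(M)[i,j,m,l]\;\mathbb E\big(F[i,l]F[m,j]\big).$$
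The first term on the right is at most $\kappa\eta^2\mathbb E(\operatorname{tr}H)^2$. The sum is bounded in absolute value by $\|\operatorname{Cov}(M)\|_2\|\operatorname{Cov}(F)\|_2\le4\kappa^2k^2\eta^{-4}$. Dividing by $\eta^2$, we obtain
$$k^{1/3}\le\mathbb E\operatorname{tr}H+\kappa\,\mathbb E(\operatorname{tr}H)^2+4\kappa^2 .$$

The gradient of $\operatorname{tr}H$ is $-2H^2M$, whose squared norm is at most $4\operatorname{tr}H^3\le4/k$. Thus $\operatorname{Var}(\operatorname{tr}H)\le4\kappa/k$. It follows that $\mathbb E\operatorname{tr}H\gtrsim k^{1/6}$ for large $k$, and Chebyshev's inequality completes the proof. ∎

**Proof of Proposition 1.** Let $k_m=2^{48^m}$, and let $v_m$ be a unit vector in the kernel of the top left $k_m\times(k_m+1)$ corner of $X_1$. For every non-zero, finitely supported rational vector $u$, define $\rho(u)$ by
$$\log\rho(u)=\limsup_{n\to\infty}\frac1{n^2}\sum_{m\le n^2}\log\frac{(u^\top X_2v_m)^2}{(e_1^\top X_2v_m)^2}.$$
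Let $(A,B)$ be a $\kappa$-reference, used only in the analysis. We show that $\rho(u)$ is almost surely constant and that
$$\kappa^{-1}\frac{u^\top Au}{A[1,1]}\le\rho(u)\le\kappa\,\frac{u^\top Au}{A[1,1]}. \tag{A.1}$$

*Averaging out the second surface.* By triangularity, $L_2^\top v_m$ is proportional to a unit null vector $w_m$ of the corresponding corner of $Z_1$. Put $x=L_1^\top u$ and $x_1=L_1^\top e_1$, so that $\|x\|^2=u^\top Au$. The ratio in the definition of $\rho$ equals $(x^\top Z_2w_m)^2/(x_1^\top Z_2w_m)^2$.

Given $Z_1$, the variables $g_m=x^\top Z_2w_m$ are jointly Gaussian with covariances $\langle w_m,Q_xw_l\rangle$. Here $Q_x=T_1(W,xx^\top)$ satisfies $\|x\|^2I\le Q_x\le\kappa\|x\|^2I$. For $m<l$, Lemma A.1 bounds their conditional correlation $\varrho_{ml}$ by
$$\mathbb E|\varrho_{ml}|\le\|x\|^{-2}\sum_{i\le k_m+1}\mathbb E|\langle Q_xe_i,w_l\rangle|\lesssim k_mk_l^{-1/24}.$$
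This is summable over all pairs $m<l$.

Gebelein's inequality [6] states that $|\operatorname{Cov}(f(g),f(g'))|\le|\varrho|\operatorname{Var}f(g)$ for a standard normal pair with correlation $\varrho$. Hence the variables
$$\phi_m=\log\frac{g_m^2}{\langle w_m,Q_xw_m\rangle}-\mathbb E\log\chi_1^2$$
satisfy $\mathbb E(\sum_{m\le n}\phi_m)^2\lesssim n$. Their averages along the squares therefore tend to zero almost surely. The same holds for $x_1$, so almost surely
$$\log\rho(u)=\psi(Z_1):=\limsup_n\frac1{n^2}\sum_{m\le n^2}\log\frac{\langle w_m,Q_xw_m\rangle}{\langle w_m,Q_{x_1}w_m\rangle}. \tag{A.2}$$
This proves (A.1).

*The limit is constant.* Add a fixed number $t$ to the entry $(a,b)$ of $Z_1$, and let $w_m'$ be the new null vector, for $m$ large. Both $w_m$ and $w_m'$ lie in the plane orthogonal to the rows of the corner other than row $a$. Let $\Pi$ be the projection onto this plane, $z$ the original row $a$, and $\theta_m$ the angle between the two null lines. Then
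$$\|\Pi(z+te_b)\|\sin\theta_m=|\langle z+te_b,w_m\rangle|=|t\,w_m[b]| .$$
Given the other rows, $\Pi(z+te_b)$ is a planar Gaussian vector with covariance at least $I$. Together with Lemma A.1, this gives
$$\mathbb P(\sin\theta_m>2^{-m})\lesssim4^{-m}+|t|\,4^mk_m^{-1/24}.$$
So $\theta_m\to0$ almost surely. The summand in (A.2) is an even, uniformly continuous function of the unit vector $w_m$. Hence the shift leaves $\psi(Z_1)$ unchanged almost surely.

Since $I\le W\le\kappa I$, finitely supported matrices are dense in the Cameron–Martin space of $Z_1$. Shifts by them preserve null sets, so $\psi$ is almost surely invariant under each such shift. By the Cameron–Martin formula, $\psi-\mathbb E\psi$ is orthogonal to the corresponding likelihood ratios. These span a dense subspace of $L^2$, so $\psi$ is almost surely constant (cf. [2, Section 2.5]).

*Selection.* For an integer $k\ge1$, consider the symmetric infinite matrices $S$ with $\rho(u)/k\le u^\top Su\le k\rho(u)$ for all $u$ as above. They form a compact set in the product topology. By (A.1), this set contains $A/A[1,1]$ when $k=\kappa$.

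Take the least $k$ for which the set is non-empty, and let $\widehat A$ be its lexicographically least element. This is a measurable function of $\rho$, so it is almost surely constant. Moreover,
$$\kappa^{-2}A\le A[1,1]\,\widehat A\le\kappa^2A .$$
Define $\widehat B$ in the same way from $X_1^\top,X_2^\top$. The claim follows with $t=\kappa^{-4}A[1,1]B[1,1]$. ∎

### B Upper Bounds

By Proposition 1 and Lemma 1(b), we may assume in this appendix that a non-random $\kappa_*$-reference is known, where $\kappa_*=\kappa^9$, and that (3.2) holds with $\delta_j/\kappa$ in place of $\delta_j$.

The next lemma follows the moment comparison in [8] and [15, Section 16].

**Lemma B.1.** *Let $Z_1,\dots,Z_n$ be independent centred Gaussian $K\times K$ matrices with covariance $W\le\kappa_*I$, and let $\Delta=n^{-1}\sum_iZ_i\otimes Z_i-W$. For an absolute constant $c_0$,*
$$\mathbb P\big(\sigma_1(\Delta)>c_0\kappa_*K/\sqrt n\big)\le e^{-K}.$$

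**Proof.** We have $n\sigma_1(\Delta)=\|S\|_\infty$ for $S=\sum_i(Z_i\tilde\otimes Z_i-\mathbb E\,Z_i\tilde\otimes Z_i)$. On random operators, use the norm $\|S\|_*=(\mathbb E\operatorname{tr}(SS^\top)^K)^{1/(2K)}$.

Let $Z_i'$ be independent copies of the $Z_i$. Jensen's inequality gives $\|S\|_*\le\|\sum_i(Z_i\tilde\otimes Z_i-Z_i'\tilde\otimes Z_i')\|_*$. Rotating each pair to $(Z_i\pm Z_i')/\sqrt2$ bounds this by $2\|\sum_iZ_i\tilde\otimes Z_i'\|_*$.

Let $G_i,G_i'$ be independent matrices with independent standard normal entries. The matrix $\sqrt{\kappa_*}G_i$ has the law of $Z_i$ plus independent centred noise. A second use of Jensen's inequality gives $\|S\|_*\le2\kappa_*\|\sum_iG_i\tilde\otimes G_i'\|_*$.

For $\mathbf i\in\{1,\dots,n\}^{2K}$, put $t_{\mathbf i}=\mathbb E\operatorname{tr}(G_{i_1}G_{i_2}^\top\cdots G_{i_{2K}}^\top)$, and let $\mu=\mathbb E\operatorname{tr}(G_1G_1^\top)^K$. Wick's formula gives $0\le t_{\mathbf i}\le\mu$. Also $\sum_{\mathbf i}t_{\mathbf i}=n^K\mu$, because $\sum_iG_i$ has the law of $\sqrt n\,G_1$. Therefore
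$$\Big\|\sum_iG_i\tilde\otimes G_i'\Big\|_*^{2K}=\sum_{\mathbf i}t_{\mathbf i}^2\le n^K\mu^2 .$$
Finally, $\mu\le K\,\mathbb E\|G_1\|_\infty^{2K}\le(cK)^K$ for an absolute constant $c$. Markov's inequality concludes the proof. ∎

**Proof of the upper bounds in Theorem 1.** For every covariance with trace at most one,
$$\mathbb E\Big\|\frac1N\sum_iX_i\otimes X_i-C\Big\|_2^2=\frac{(\operatorname{tr}C)^2+\|C\|_2^2}N\le\frac2N. \tag{B.1}$$
This settles $\gamma\le1/2$.

Now let $1/2<\gamma<1$ and $n=\lfloor N/2\rfloor$. Let $K$ be the largest power of two with
$$\lambda K^\gamma/\kappa\ge4c_0\kappa_*K/\sqrt n .$$
Bounded $N$ can be absorbed into the constant, so we assume $K\ge2^{j_0}$. Then $K\asymp N^{1/(2(1-\gamma))}$, and $\sigma=\sigma_R(W^K)$ satisfies
$$\sigma\ge4c_0\kappa_*K/\sqrt n,\qquad \sigma\gtrsim\sqrt K. \tag{B.2}$$

Let $\Delta$ be the error of the empirical covariance in step 1, and let $\widehat\sigma_r$ be the scores of that empirical covariance. By Lemma B.1, $\sigma_1(\Delta)\le\sigma/4$ outside an event of probability $e^{-K}$. Condition on a first half-sample for which this holds. Weyl's inequality gives $\widehat\sigma_R\ge3\sigma/4$. The matrix $\Gamma$ of Lemma 2 differs from $\operatorname{diag}(\widehat\sigma_1,\dots,\widehat\sigma_R)$ by at most $\sigma_1(\Delta)$ in operator norm. Hence $\|\Gamma^{-1}\|_\infty\le2/\sigma$, and
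$$C=\sum_{r,s}\Gamma^{-1}[s,r]\,U_s\tilde\otimes V_r,\qquad U_s=L_1T_2(W,F_s)L_1^\top,\qquad V_r=L_2T_1(W,E_r)L_2^\top .$$

The traces of the two reference operators have product at most $\operatorname{tr}C\le1$. Moving a scalar from one to the other, we may assume $\|L_1\|_2\le1$ and $\|L_2\|_2\le1$. Since $\|F_s\|_1\le\sqrt K$, (2.1) gives $\|U_s\|_2\le\kappa_*\sqrt K$.

Let $l_i$ be the rows of $L_1$. Applying the variance bound in (2.1) to $M=l_il_k^\top\tilde\otimes F_s$ and summing over $i,k$ gives $\mathbb E\|\widehat U_s-U_s\|_2^2\le2\kappa_*^2/n$. The same two bounds hold for $V_r$. Similarly, $\mathbb E\|\widehat\Gamma-\Gamma\|_2^2\le2\kappa_*^2R^2/n$.

Outside an event of probability $O(1/(n\sigma^2))$, we have $\|\widehat\Gamma-\Gamma\|_2\le\sigma/4$. In that case
$$\|\widehat\Gamma^{-1}\|_\infty\le4/\sigma,\qquad \|\widehat\Gamma^{-1}-\Gamma^{-1}\|_\infty\le8\|\widehat\Gamma-\Gamma\|_2/\sigma^2 .$$
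Before projection, the error of the estimator is
$$\sum_{r,s}\widehat\Gamma^{-1}[s,r]\big(\widehat U_s\tilde\otimes\widehat V_r-U_s\tilde\otimes V_r\big)+\sum_{r,s}(\widehat\Gamma^{-1}-\Gamma^{-1})[s,r]\,U_s\tilde\otimes V_r .$$
The projection cannot increase the error, and it bounds the error by $2$ on the exceptional events. Thus
$$\mathbb E\|\widehat C-C\|_2\lesssim\frac{\sqrt K}{\sigma\sqrt n}+\frac K{\sigma^2\sqrt n}+\frac1{n\sigma^2}+e^{-K}.$$
By (B.2), each term is $O(K^{-1/2})$, which is the stated rate. ∎

**Proof of Theorem 2(a).** Put
$$q_j(E)=2^{-j}\|T_1(W,E)^{2^j}\|_2^2,\qquad \bar q_n=s_n^{-1}\sum_{j_0\le j\le J_n}\delta_jq_j .$$
Define $q_j'$ and $\bar q_n'$ in the same way from $T_2$. All of these are non-negative quadratic forms.

*Step 1: $\mathcal E$ and $\mathcal F$ are non-random linear spaces.* Fix a finitely supported $E$. Write $Z_i^\top EZ_i=Q+D_i$ with $Q=T_1(W,E)$. The arrays $D_1,D_2$ are independent and centred. By (2.1), $Q$ is a bounded operator, and the covariance operator $\Sigma$ of $D_i$ is bounded on $\ell^2(\mathbb N^2)$. With $K=2^j$,
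$$\xi_j(E)-q_j(E)=K^{-1}\langle Q^K,D_1^K+D_2^K\rangle+K^{-1}\langle D_1^K,D_2^K\rangle .$$

The first term has $L^2$ norm $O(2^{-j/2})$, because $\|Q^K\|_2\le\|Q\|_\infty\sqrt K$. The second term has mean zero. For $j\le l$, the covariance of the second terms at levels $j$ and $l$ is
$$2^{-j-l}\sum_{x\in\{1,\dots,2^j\}^2}\ \sum_{y\in\{1,\dots,2^l\}^2}\Sigma[x,y]^2\le\|\Sigma\|_\infty^2\,2^{j-l}.$$
Hence $\sum_{j\le J_n}\delta_j(\xi_j(E)-q_j(E))$ has second moment $O(s_n)$. It follows that $\widehat q_n(E)-\bar q_n(E)$ has $L^2$ norm $O(2^{-n})$, and so $\sum_n|\widehat q_n(E)-\bar q_n(E)|<\infty$ almost surely.

A quadratic form on $\mathbb R^{p\times p}$ is determined linearly by finitely many of its values. The last statement therefore holds for all $E$ simultaneously, and almost surely
$$\mathcal E=\Big\{E:\sum_n\bar q_n(E)<\infty\Big\}.$$
This is a non-random linear space, and the same holds for $\mathcal F$. The projections in Algorithm 2 are measurable, because $\mathcal E\cap\mathbb R^{p\times p}$ is the increasing union of the closed sets $\{\sum_n|\widehat q_n|\le m\}$, $m\in\mathbb N$.

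*Step 2: $\langle W,E\tilde\otimes F\rangle=0$ for $E\in\mathcal E$ and $F\in\mathcal F$.* Let $K=2^j$ be large enough to cover the supports of $E$ and $F$. The separable expansion of $W^K$ has at most $R$ terms. Inserting it and applying the Cauchy–Schwarz inequality gives
$$\sigma_R(W^K)\,|\langle W,E\tilde\otimes F\rangle|\le\|T_1(W^K,E)\|_2\,\|T_2(W^K,F)\|_2\le\frac K2\big(q_j(E)+q_j'(F)\big).$$
For all large $j$, therefore,
$$\delta_j|\langle W,E\tilde\otimes F\rangle|\le\frac\kappa2\big(q_j(E)+q_j'(F)\big).$$
Multiply by $\delta_j/s_n$ and sum over the large $j\le J_n$. Since $s_n\to\infty$,
$$(1-o(1))\,|\langle W,E\tilde\otimes F\rangle|\le\frac\kappa2\big(\bar q_n(E)+\bar q_n'(F)\big)\longrightarrow0 .$$

*Step 3: $\mathcal E$ and $\mathcal F$ are dense among Hilbert–Schmidt matrices.* The space $\mathcal E$ contains every finitely supported $E$ with $\langle P_r,E\rangle=0$ for all $r$. A Hilbert–Schmidt matrix orthogonal to all such $E$ is a linear combination of the $P_r$. As $\sum_j\delta_j^2=\infty$, the sequence $\delta_j2^{j/2}$ is unbounded, so Lemma 1(c) forces this combination to vanish. The same argument applies to $\mathcal F$.

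*Conclusion.* By Steps 1 and 3, the matrices $E_n,F_n$ of Algorithm 2 exist and are non-random. The array $M_n=E\tilde\otimes F-E_n\tilde\otimes F_n$ is finitely supported, and $\|M_n\|_2=O(2^{-n})$. By Step 2, $\langle W,M_n\rangle=\langle W,E\tilde\otimes F\rangle$. By (2.1), $\langle Z_1\otimes Z_1,M_n\rangle$ has variance $O(4^{-n})$, so it converges almost surely to this value. Letting $E$ and $F$ range over the matrix units recovers every entry of $W$, and hence $C$. ∎

### C Lower Bounds

#### C.1 The Construction

For $j\ge j_0$, let $n_j=\lfloor2^j/(8R)\rfloor$. Choose disjoint subsets $I_{j,1},\dots,I_{j,R}$ of $\{2^{j-1}+1,\dots,2^j\}$, each of size $4n_j$. Note that $4n_j\ge2^j/(4R)$. For $3\le r\le R$, let $D_r$ be the coordinate projection onto $\bigcup_jI_{j,r}$.

For a unitary $n_j\times n_j$ matrix $\mathsf U$, let $O$ be its real orthogonal form, of size $2n_j$. Let
$$S_j(\mathsf U)=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}$$
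act on the coordinates in $I_{j,2}$. Given $a_j,b_j\in[0,1/4]$, unitary matrices $\mathsf U_j,\mathsf V_j$ and $h\in[0,1/2]$, put
$$P=h\,e_1e_1^\top+\sum_j\sqrt{a_j}\,S_j(\mathsf U_j),\qquad Q=\tfrac12e_1e_1^\top+\sum_j\sqrt{b_j}\,S_j(\mathsf V_j),$$
$$W=I\tilde\otimes I+P\tilde\otimes Q+\sum_{r=3}^RD_r\tilde\otimes D_r .$$

Then $\frac34I\le W\le2I$. Let $Z$ have covariance $W$, let $A=\operatorname{diag}(2^{-i-1})$, and let $C$ be the covariance of $X=A^{1/2}ZA^{1/2}$. We have $\operatorname{tr}C\le1$ and
$$C[1,1,1,1]=(1+h/2)/16. \tag{C.1}$$
The fixed pair $(\frac34A,A)$ is a $3$-reference, with whitened covariance $\frac43W$.

To bound the relative scores, let $K=2^j$ and normalise the matrices $I^K,P^K,D_3^K,\dots,D_R^K$. The last $R-1$ of them are orthonormal. The first has squared distance at least $1/(4R)$ from their span, because they all vanish on $I_{j,1}$. The Gram matrix thus has least eigenvalue at least $1/(8R)$. The same is true with $Q^K$ in place of $P^K$. Consequently,
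$$\sigma_R(W^K)\ge\frac1{8R}\min\Big\{\frac K{4R},\ \|P^K\|_2\|Q^K\|_2\Big\}\ge4\lambda_0\sqrt{a_jb_j}\,K. \tag{C.2}$$

Now fix $J\ge j_0$. Let $\mathsf U_j=\mathsf V_j=I$ for $j\le J$, and let the remaining $\mathsf U_j,\mathsf V_j$ be independent and Haar distributed. Denote these random matrices collectively by $\vartheta$. Write
$$P=he_1e_1^\top+P_\circ+P_\bullet,\qquad Q=Q_\circ+Q_\bullet,$$
where $P_\bullet$ and $Q_\bullet$ collect the blocks $j>J$. Let $\mathbb P_h$ be the law of $N$ surfaces that share a single draw of $\vartheta$.

#### C.2 Comparison of the Mixtures

**Lemma C.1.** *There is an absolute constant $\varepsilon_0\in(0,1/16]$ with the following property. Suppose that $\alpha,\beta>0$ and $m\ge1$ satisfy*
$$\sum_{j>J}a_j^2\le\alpha^2,\quad \sum_{j>J}b_j^2\le\beta^2,\quad \|P_\circ\|_2^2\le m\alpha,\quad \|Q_\circ\|_2^2\le m\beta,\quad N\alpha\beta\le\varepsilon_0 .$$
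*If $h=\min\{1/2,\sqrt{\alpha/m}\}$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_h)\le1/2$.*

**Proof.** It suffices to prove the bound for the surfaces restricted to indices at most $2^\ell$, for every $\ell>J$. All matrices and sums below are restricted in this way.

*Overlaps.* Let $\tilde\vartheta$ be an independent copy of $\vartheta$, and mark the corresponding matrices by a tilde. Define
$$\tau_k=\operatorname{tr}(P_\bullet\widetilde P_\bullet)^k,\qquad \tau_k'=\operatorname{tr}(Q_\bullet\widetilde Q_\bullet)^k,\qquad \eta=\sum_{k\ge1}|\tau_k|,\qquad \eta'=\sum_{k\ge1}|\tau_k'| .$$
Block multiplication gives
$$\tau_k=4\sum_{j>J}a_j^k\operatorname{Re}\operatorname{tr}(\mathsf U_j\widetilde{\mathsf U}_j^*)^k .$$

The function $\mathsf U\mapsto\operatorname{Re}\operatorname{tr}\mathsf U^k$ on the unitary group of size $n$ is $k\sqrt n$-Lipschitz. It has mean zero, by invariance under scalar phases. By [14, Corollary 17], an $L$-Lipschitz function of a Haar unitary matrix exceeds its mean by $t$ with probability at most $e^{-nt^2/(12L^2)}$. So each trace above has sub-Gaussian norm $O(k)$.

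By independence, $\tau_k$ has sub-Gaussian norm $O(k4^{-k}\alpha)$. Summing over $k$, and arguing in the same way for $\tau_k'$, we find that
$$\zeta=\eta/\alpha+\eta'/\beta\qquad\text{satisfies}\qquad \mathbb Ee^{\zeta^2/c_1}\le2 \tag{C.3}$$
for an absolute constant $c_1$.

*Likelihood ratios.* Let $y$ collect the first rows of $Z_1,\dots,Z_N$, and let $Y$ collect all other rows. Given $\vartheta$, these are independent. Each first row has covariance $I+hQ$, and the law of $Y$ does not involve $h$.

Let $g_\vartheta$ be the density of $y$ with respect to the standard Gaussian law. Let $f_\vartheta$ be the density of $Y$ with respect to the law $\mu$ obtained by setting $P_\bullet=Q_\bullet=0$.

For symmetric $\Delta,\widetilde\Delta$ of norm less than one, the densities of $N(0,I+\Delta)$ and $N(0,I+\widetilde\Delta)$ with respect to $N(0,I)$ have inner product
$$\det(I-\Delta\widetilde\Delta)^{-1/2}=\exp\sum_{k\ge1}\frac{\operatorname{tr}(\Delta\widetilde\Delta)^k}{2k}.$$
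For $Y$, we apply this with $\Delta=P_\circ\tilde\otimes Q_\bullet+P_\bullet\tilde\otimes Q_\circ+P_\bullet\tilde\otimes Q_\bullet$. The three terms act on disjoint sets of entries. Under $\mu$, these entries are standard normal and independent of all others.

Put $\varepsilon=N\alpha\beta$. The inner products $\Lambda=\langle f_\vartheta,f_{\tilde\vartheta}\rangle$ and $\Theta=\langle g_\vartheta,g_{\tilde\vartheta}\rangle$, in the respective $L^2$ spaces, satisfy
$$\log\Lambda=\frac N2\sum_k\frac1k\Big(\tau_k'\operatorname{tr}P_\circ^{2k}+\tau_k\operatorname{tr}Q_\circ^{2k}+\tau_k\tau_k'\Big)\le\frac\varepsilon2(m\zeta+\zeta^2),$$
$$\log\Theta=\frac N2\sum_k\frac{h^{2k}}k\Big(\operatorname{tr}Q_\circ^{2k}+\tau_k'\Big)\le Nh^2\big(\|Q_\circ\|_2^2+\eta'\big)\le\varepsilon\Big(1+\frac\zeta m\Big).$$
On $\{\zeta\le m\}$, we have $\Theta\le e^{2\varepsilon}$. On $\{\zeta>m\}$, we have $\Lambda\le e^{\varepsilon\zeta^2}$ and $\Theta\le e^{2\varepsilon\zeta^2}$.

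*Total variation.* The second moment of the mixture density of $Y$ may be very large, so we apply the Cauchy–Schwarz inequality in $y$ alone:
$$2\,\mathrm{TV}(\mathbb P_0,\mathbb P_h)\le\int\Big(\mathbb E_{\vartheta,\tilde\vartheta}\big[f_\vartheta(Y)f_{\tilde\vartheta}(Y)(\Theta-1)\big]\Big)^{1/2}d\mu(Y).$$
Split the expectation at $\zeta=m$. The part with $\zeta\le m$ is at most $(e^{2\varepsilon}-1)(\mathbb E_\vartheta f_\vartheta(Y))^2$, and $\mathbb E_\vartheta f_\vartheta$ integrates to one. To the other part we apply Jensen's inequality in $Y$. This gives
$$\begin{aligned}2\,\mathrm{TV}(\mathbb P_0,\mathbb P_h)&\le(e^{2\varepsilon}-1)^{1/2}+\big(\mathbb E[\Lambda(\Theta-1)_+\mathbf 1\{\zeta>m\}]\big)^{1/2}\\&\le(e^{2\varepsilon}-1)^{1/2}+\big(2\varepsilon\,\mathbb E[\zeta^2e^{3\varepsilon\zeta^2}]\big)^{1/2}.\end{aligned}$$
By (C.3), the right-hand side is at most one when $\varepsilon$ is below an absolute constant. ∎

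#### C.3 Choice of the Parameters

Suppose that all the covariances constructed belong to a class $\mathcal C$, and that $\mathrm{TV}(\mathbb P_0,\mathbb P_h)\le1/2$. By (C.1), the entry $C[1,1,1,1]$ differs by $h/32$ between the two priors. Under at least one of them, any estimator misses this entry by $h/64$ or more with probability at least $1/4$. Hence
$$\mathcal R_N(\mathcal C)\ge h/256. \tag{C.4}$$

**Proof of the lower bounds in Theorem 1.** First let $\gamma\le1/2$. Take $a_j=1/4$, $b_j=0$, and all unitary matrices equal to $I$. The first inequality in (C.2) gives
$$\sigma_R(W^K)\ge\frac{\sqrt K}{64R^{3/2}}\ge\lambda K^\gamma .$$
The parameter $h$ affects only the entry $Z[1,1]\sim N(0,1+h/2)$, which is independent of the others. Thus (C.4) applies with $h$ a small multiple of $N^{-1/2}$.

Now let $1/2<\gamma<1$. Put $d_j=2^{-j(1-\gamma)}$ and
$$a_j=\tfrac14\min\{1,d_j/d_J\},\qquad b_j=\tfrac14d_j\max\{d_j,d_J\}.$$
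Then $4\sqrt{a_jb_j}=d_j$, so (C.2) places every covariance of the construction in $\mathcal C_\gamma$.

The first two conditions of Lemma C.1 hold with
$$\alpha=c_\gamma,\qquad \beta=c_\gamma d_J^2,\qquad c_\gamma=\tfrac14\Big(\sum_{i\ge1}4^{-i(1-\gamma)}\Big)^{1/2}.$$
Furthermore, $\|P_\circ\|_2^2\le2^J$. Since $\gamma>1/2$,
$$\|Q_\circ\|_2^2\le1+\sum_{j\le J}2^{j(2\gamma-1)}\lesssim2^Jd_J^2 .$$
So we can take $m\asymp2^J$. Let $J\ge j_0$ be the least integer with $Nc_\gamma^2d_J^2\le\varepsilon_0$. Then $2^J\lesssim N^{1/(2(1-\gamma))}$, and (C.4) holds with
$$h\asymp2^{-J/2}\gtrsim N^{-1/(4(1-\gamma))}.\qquad ∎$$

**Proof of Theorem 2(b).** Take $a_j=b_j=\delta_j/(4\lambda_0)$ and $\alpha=\beta=\sqrt{\varepsilon_0/N}$. By (C.2), the covariances lie in $\mathcal C(\delta)$. As $\sum_j\delta_j^2<\infty$, the first two conditions of Lemma C.1 hold for large $J$. The next two then hold for some finite $m$. Hence (C.4) applies with some $h>0$.

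For the class $\mathcal C^\infty(\delta)$, keep this $J$ and reset $a_j=b_j=0$ for $j\le J$. Then $P_\circ=0$ and $\|Q_\circ\|_2^2=1/4$. We may take $m=1/(4\beta)\ge1$, which gives $h=2\sqrt{\varepsilon_0/N}$ in (C.4). The matching upper bound is (B.1). ∎

### D Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Let $C,C'\in\mathcal C_\gamma$. Whiten both by the reference of $C$, obtaining arrays $W$ and $W'$. If the two laws are not mutually singular, the Feldman–Hájek theorem [2, 4] and the bounds $I\le W\le\kappa I$ show that $W'-W$ is Hilbert–Schmidt.

This difference has a finite degree-of-separability $d$, and its factors are Hilbert–Schmidt. By Lemma 1(c), its left factors together with $P_1,\dots,P_R$ are linearly independent. The same holds for the right factors. Hence $W'$ has degree-of-separability $R+d$. This forces $d=0$, so $C'=C$. ∎

**Proof of Proposition 3.** Truncation does not change the leading score of the empirical covariance $\widehat C_N$. With $A_1,B_1$ the leading factors of $C$,
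$$\|\widehat C_{\widehat R,N}-C\|_2\ge\sigma_1(\widehat C_N)-\sigma_1(C)\ge\langle\widehat C_N-C,\,A_1\tilde\otimes B_1\rangle .$$
The Gaussian quadratic form $\langle X\otimes X,A_1\tilde\otimes B_1\rangle$ has mean $\sigma_1(C)>0$. It is therefore non-zero and has positive variance.

By the central limit theorem, $\sqrt N$ times the right-hand side converges to a centred, non-degenerate normal law, whether or not the sample mean is subtracted. Fatou's lemma for the positive part completes the proof. ∎
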